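# How Many Labels Does Program Evaluation with Remotely Sensed Outcomes Need? Local Minimax Rates for a Discrete Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Treatment effects can be identified from a remotely sensed variable (RSV) by combining an experiment that lacks outcomes with a labeled observational sample. We ask how small the labeled sample can be when the representation of the RSV must itself be learned. We study a discrete outcome, no covariates, no direct effect of treatment on the RSV, and an RSV with $k$ values of unknown meaning. Suppose there are $n$ units per arm, $m$ labels per outcome value, and effects of size $\tau$, and let $N=n\tau^2$. We prove that the minimax mean squared error, relative to $\tau^2$, has order

$$\min\Big\{1,\ \Big(\frac1N+\frac1m\Big)\Big(1+\min\Big\{\frac km,\Big(\frac kN\Big)^{L}\Big\}\Big)\Big\}.$$

This holds near every model with finitely many types of RSV values, positive probabilities, linearly independent likelihoods and effects, and a uniformly distributed RSV under control. The exponent $L$ is the least degree at which polynomials in the odds of *treatment* given the RSV separate the outcome values. For $\sqrt k\le N\le k$, consistency is possible exactly when $m\gg\min\{\sqrt k,(k/N)^L\}$. A binary outcome has $L=1$. More outcome values generically raise $L$, and more treatment arms can lower it. If no degree suffices, order $\sqrt k$ labels are necessary however large the experiment is.

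## 1 Introduction

Satellite images and phone records are cheap, and surveys are expensive. Rambachan, Singh and Viviano (2024) show how to use the former in place of the latter when evaluating a program. If the distribution of a remotely sensed variable (RSV) given the outcome is stable, an experiment without outcomes and an observational sample with outcomes together identify the treatment effect. Any representation of the RSV that varies sufficiently with the outcome then yields root-$n$ inference.

Such a representation has to be found. When the RSV is unstructured and labels are scarce, finding it may be the main cost of the study. Our question is how many labels any method needs, and whether a larger experiment can replace them.

For intuition, consider a binary outcome recording whether a field was burned. If the program changes images only by changing burning, then the difference between treated and control images is a multiple of the difference between burned and unburned images. The experiment reveals what to look for, and labels are needed only to set the sign and scale. Now distinguish unburned, partly burned and fully burned fields. The experiment still reveals one contrast, but two are needed. A second can come from the *square* of the predicted treatment, which is harder to learn.

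Our main result shows that this mechanism determines the optimal rate. We model the RSV as taking $k$ values, with no known relation between them. To each model in the class described in the abstract we attach a *treatment degree* $L$, and we prove matching upper and lower bounds on the local minimax risk for all sample sizes and effect sizes. When $\sqrt k\le N\le k$, the label requirement is

$$\min\{\sqrt k,\ (k/N)^L\}.$$

The first term is the cost of learning a representation from outcomes. The second is the cost of learning it from treatments. The lower bound shows that no other use of the data improves on the better of the two.

The result has three consequences within this class. First, the gain from predicting treatment is unbounded. With a binary outcome and $N\ge k$, any diverging number of labels gives consistency, while a split-sample ratio estimator trained on outcomes needs order $\sqrt k$ labels to sign the effect. Second, fine outcomes are costly. With one treatment whose odds take at least $K$ values, a $K$-valued outcome generically has $L=K-1$. Third, additional arms help with measurement. For a six-valued outcome, a second treatment generically lowers $L$ from five to two.

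**Related Work:** The identification argument, and the idea of using treatment predictions in the representation, are due to Rambachan, Singh and Viviano (2024). Their estimator is related to moment estimators for label shift (Lipton, Wang and Smola, 2018; Vaz, Izbicki and Stern, 2019). These analyses require a relevant representation. We determine when one can be learned.

The closest lower bounds concern large alphabets. Huang and Meyn (2012) show that, with $m$ labeled draws from each of two classes and probabilities $O(1/k)$, a batch of $n$ draws can be classified consistently if and only if $k=o(\min\{m^2,mn\})$. Gerber and Polyanskiy (2024) obtain the dependence on the separation, and Gerber, Jiang, Polyanskiy and Sun (2023) allow the batch to be a mixture. These problems have one unlabeled sample, and order $\sqrt k$ labels are always necessary. Our case $L=\infty$ has the same thresholds. To our knowledge, the rates indexed by finite $L$, which fall below that barrier, are new.

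It is known that two mixtures of two classes reveal the contrast between the classes (Scott, Blanchard and Handy, 2013). Wibisono and Wang (2026) use a treatment contrast to learn features of unstructured outcomes. Our binary rate has a product term reminiscent of many-instrument asymptotics (Bekker, 1994), and the special role of the treatment probability recalls Robins and Ritov (1997). The proofs use Poissonization, moment matching and factorial-moment estimators (Valiant, 2011; Wu and Yang, 2016), together with the second-moment method (Ingster and Suslina, 2003).

## 2 Setup and Assumptions

### 2.1 Data and Causal Estimand

The outcome $Y$ takes values in $[K]=\{1,\dots,K\}$ with $K\ge2$. The RSV $R$ takes values in $[k]$, which we call *cells*. The experiment has a control arm $d=0$ and treatment arms $d=1,\dots,J$. Let $p_d$ be the distribution of the potential outcome $Y(d)$ in the experimental population. For a known nonconstant $w\in\mathbb R^K$, the estimand is

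$$\theta=w^\top(p_1-p_0).$$

**Assumption 1** (Stability and no direct effect). There are distributions $f_1,\dots,f_K$ on $[k]$ such that we observe, all independently:

1. $m$ labeled draws from $f_y$ for each $y\in[K]$;
2. $n$ draws from $g_d=\sum_y p_d(y)f_y$ for each arm $d$.

This is the model of Rambachan, Singh and Viviano (2024, Assumptions 1, 2 and 3.2), without covariates, with balanced group sizes, and allowing several treatments. We call $f=(f_y)$ the *sensor*.

Let $\tau\in(0,1]$ denote the scale of the effects. For $d\ge1$, define

$$\beta_d=\frac{p_d-p_0}{\tau},\qquad t_d(r)=\frac{k\{g_d(r)-g_0(r)\}}{\tau},\qquad N=n\tau^2 .$$

We call $t(r)\in\mathbb R^J$ the *treatment score*. If $g_0$ is uniform, then $1+\tau t_d(r)$ is the odds of arm $d$ against control given $R=r$. All vector norms are Euclidean.

### 2.2 Unstructured Remotely Sensed Variables

We fix how informative the sensor is, but leave unknown which cells carry which information.

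**Definition 1** (Template). A template with $S$ types consists of:

1. a matrix $x\in(0,\infty)^{S\times K}$ of rank $K$ whose columns average to one;
2. a positive probability vector $p$ with $xp=\mathbf 1$;
3. linearly independent vectors $V=(v_1,\dots,v_J)$, each summing to zero, with every $p+v_d$ positive.

The rows of $xV$ are denoted $t_s\in\mathbb R^J$, for $s\in[S]$.

Let $k$ be a multiple of $S$. An *assignment* is a map $\pi:[k]\to[S]$ giving each type to $k/S$ cells. It defines the model

$$f_y(r)=x_{\pi(r)y}/k,\qquad p_0=p,\qquad p_d=p+\tau v_d. \tag{1}$$

The rank condition ensures identification. The condition $xp=\mathbf 1$ makes the cells equally likely under control. The treatment score of cell $r$ is $t_{\pi(r)}$.

**Definition 2** (Neighborhood). The class $\mathcal P_\eta(k,\tau)$ contains all models satisfying Assumption 1 such that, for some assignment $\pi$ and all $r$, $y$ and $d\ge1$,

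$$|kf_y(r)-x_{\pi(r)y}|\le\eta,\qquad \|p_0-p\|\le\eta,\qquad \|\beta_d-v_d\|\le\eta .$$

Throughout, constants may depend on the template, $w$ and $\eta$, but never on $(n,m,k,\tau)$.

### 2.3 Representations Trained on Outcomes Can Fail to Sign the Effect

Take $K=2$, $J=1$ and $w=(0,1)^\top$. Train a function $H:[k]\to\mathbb R$ on the first $\lfloor m/2\rfloor$ labels of each outcome value, by any method. Then form the ratio

$$\tilde\theta=\frac{\bar H_{D=1}-\bar H_{D=0}}{\bar H_{Y=2}-\bar H_{Y=1}},$$

where the bars are sample means over the two arms and over the remaining labels.

**Proposition 2.1.** *For every template with $K=2$ and every such procedure, and for all $n$ and $\tau$, there is a model of the form (1) under which*

$$\mathbb P(\tilde\theta\text{ is defined and has the sign of }\theta)\le\tfrac12+C(m^2/k)^{1/4}.$$

*Proof.* See Appendix A.3. □

The representation of Rambachan, Singh and Viviano (2024) is a centered outcome prediction divided by a variance weight. Proposition 2.1 covers a single-split version of their estimator when $H$ is learned from the labeled data alone. It does not cover weights learned from the experiment. The lower bound in the next section covers all estimators.

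## 3 Main Result

### 3.1 Special Case: A Binary Outcome

In the setting of Section 2.3, $g_1-g_0=\theta(f_2-f_1)$. The treatment score is therefore a relevant representation, and it can be estimated without labels. Theorem 3.1 below gives the optimal relative risk as

$$\min\Big\{1,\ \frac1N+\frac1m+\frac{k}{Nm}\Big\}.$$

The cost of learning the representation is the last term. It depends on the two samples only through the product $Nm$, so experimental units can substitute for labels. The $\sqrt k$ barrier of Proposition 2.1 disappears.

### 3.2 General Result

Let $\Pi_\ell\subseteq\mathbb R^S$ be the space of vectors $(\varphi(t_s))_{s\in[S]}$, where $\varphi$ ranges over polynomials on $\mathbb R^J$ of degree at most $\ell$. By interpolation, $\Pi_{S-1}$ contains every function of $t_s$.

**Definition 3** (Treatment degree). The degree $L$ of a template is the least $\ell$ for which no nonzero $\zeta\in\mathbb R^K$ has $x\zeta\perp\Pi_\ell$. If there is no such $\ell$, then $L=\infty$.

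Equivalently, $L$ is the least $\ell$ for which the matrix with entries $\mathbb E[t(R)^\alpha\mid Y=y]$, indexed by multi-indices $|\alpha|\le\ell$ and outcomes $y$, has rank $K$ under (1). Note that $L\ge1$. Define

$$\Gamma=\min\{k/m,\ (k/N)^L\}\quad\text{if }L<\infty,\qquad \Gamma=k/m\quad\text{if }L=\infty .$$

**Theorem 3.1** (Local minimax rate). *For every template there is $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0]$ there are $c,C>0$ such that, for all $n,m\ge1$, all $\tau\in(0,1]$ and all multiples $k$ of $S$,*

$$c\rho\ \le\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P_\eta(k,\tau)}\frac{\mathbb E_P(\hat\theta-\theta)^2}{\tau^2}\ \le\ C\rho,\qquad \rho=\min\Big\{1,\Big(\frac1N+\frac1m\Big)(1+\Gamma)\Big\}.$$

*Proof.* See Appendix A.1 for the lower bound and Appendix A.2 for the upper bound. □

The rate $1/N+1/m$ is what a known relevant representation would deliver, and $1+\Gamma$ is the price of not knowing one. For finite $L$, this price is bounded exactly when $k\lesssim\max\{m,N\}$.

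To see where the exponent comes from, take $\tau=1$ and $m,n\le k$. A labeled unit is useful only if its cell can be recognized. It shares a cell with another labeled unit with probability of order $m/k$. It shares a cell with $L$ experimental units with probability of order $(n/k)^L$. Fewer than $L$ experimental matches reveal only moments of the score of degree below $L$, and these do not determine $\theta$.

**Corollary 3.1** (Label requirement). *In the setting of Theorem 3.1, along any sequence of $(n,m,k,\tau)$, the relative minimax risk tends to zero if and only if $N\to\infty$ and $m/m^*\to\infty$, where*

$$m^*=\max\big\{1,\ k/N,\ \min\{\sqrt k,(k/N)^L\}\big\}.$$

*For $L=\infty$, the inner minimum is $\sqrt k$.*

*Proof.* We have $\Gamma/N\le k/(Nm)$. Also $k/(Nm)\le(1/N+1/m)(1+\Gamma)$: this is clear if $k\le N$, and otherwise $\Gamma\ge k/\max\{m,N\}$. Hence $\rho\to0$ if and only if $1/N$, $1/m$, $k/(Nm)$ and $\Gamma/m$ all vanish. The last of these vanishes if and only if $\min\{\sqrt k,(k/N)^L\}/m$ does. □

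### 3.3 What Determines the Degree

**Proposition 3.1.** *Fix $p$, $V$ and the scores $(t_s)$ of a template. Let $L^*$ be the least $\ell$ with $\dim\Pi_\ell\ge K$, or $\infty$ if there is none. Every template with these $p$, $V$ and $(t_s)$ has $L\ge L^*$. Equality holds for almost every such $x$, with respect to Lebesgue measure on the affine space they span.*

*Proof.* See Appendix A.4. □

With one treatment, $L^*=K-1$ if the score takes at least $K$ values, and $L^*=\infty$ otherwise. With $J$ treatments and scores in general position, $\dim\Pi_\ell=\min\{S,\binom{\ell+J}{J}\}$, so $L^*$ is the least $\ell$ with $\binom{\ell+J}{J}\ge K$. Appendix A.4 also shows that all these cases occur. When $J=K-1$, the range of $x$ is $\Pi_1$, so $L=1$ always.

| Outcome values $K$ | Treatments $J$ | Generic degree $L$ | Labels $m^*$ |
|---|---|---|---|
| 2 | 1 | 1 | $k^{0.1}$ |
| 3 | 1 | 2 | $k^{0.2}$ |
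| 6 | 1 | 5 | $k^{0.5}$ |
| 6 | 2 | 2 | $k^{0.2}$ |
| 6 | 5 | 1 | $k^{0.1}$ |

Table 1: Label requirements when $N=k^{0.9}$ and scores are in general position.

The obstacle at $L=\infty$ is not measurement noise, as the following example shows.

**Example 1** (A perfect sensor and an infinite experiment). Let $Y\in\{-1,0,1\}$, let $\theta$ be the effect on its mean, and let $8$ divide $k$. Fix a set $A$ of $k/2$ cells. Split it uniformly at random into $A_{-1}$ and $A_1$, of sizes $k/8$ and $3k/8$. Let $f_{\pm1}$ be uniform on $A_{\pm1}$ and $f_0$ uniform off $A$, so that $R$ determines $Y$. Set

$$p_0=(\tfrac18,\tfrac12,\tfrac38),\qquad p_1=(\tfrac3{16},\tfrac14,\tfrac9{16}).$$

Then $\theta=1/8$. Exchanging the outcomes $1$ and $-1$ gives a second model with $\theta=-1/8$.

In both models $g_0$ is uniform, and $g_1$ equals $3/(2k)$ on $A$ and $1/(2k)$ elsewhere. A cell repeats among the labels with $Y=\pm1$ with the same probability in both, which is at most $\binom m2(\frac8k+\frac8{3k})\le\frac{16m^2}{3k}$. Absent a repeat, these labels form a uniform sample without replacement from $A$ in both. Thus, even if $g_0$ and $g_1$ are known, every rule gets the sign wrong with probability at least $\frac12-\frac{8m^2}{3k}$ for some split in one of the models. ▲

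**Remark 1** (Scope). The lower bound extends to any class containing $\mathcal P_\eta(k,\tau)$. It does not apply if known structure, such as smoothness or a relevant pretrained predictor, links different cells. It is also consistent with root-$n$ inference for a fixed distribution. We do not determine the local rate at models whose control distribution is far from uniform, although the next section's upper bound covers them. □

## 4 Estimation

The estimator stacks the moment conditions of several representations and weights each by its noise level. It takes as inputs the scale $\tau$ and a maximum degree $\bar L\ge1$. It does not use the template.

**Algorithm 1**

1. Split each sample into a training part, consisting of its first $\lfloor n/2\rfloor$ or $\lfloor m/2\rfloor$ units, and an evaluation part.

2. *Predict the outcome.* Let the $y$th entry of $H^0(r)$ be $k$ times the frequency of $r$ among training units with outcome $y$. Set $\omega_0=1+k/m$.

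3. *Predict the treatment.* Draw independent $n_0,\dots,n_J\sim\mathrm{Poisson}(n/4)$. If some $n_d>n/2$, return $\hat\theta=0$. Otherwise let $U_d(r)$ count cell $r$ among the first $n_d$ units of arm $d$. With $\mu=4k/(n\tau)$, define $H_\alpha(r)$ by the identity in $\xi\in\mathbb R^J$
$$\sum_\alpha H_\alpha(r)\frac{\xi^\alpha}{\alpha!}=\Big(1-\mu\sum_{d=1}^J\xi_d\Big)^{U_0(r)}\prod_{d=1}^J(1+\mu\xi_d)^{U_d(r)}. \tag{2}$$
For $1\le\ell\le\bar L$, set $H^\ell=(H_\alpha)_{|\alpha|\le\ell}$ and $\omega_\ell=1+(k/N)^\ell$.

4. On the evaluation parts, compute $\hat G_\ell=(\bar H^\ell_{D=1}-\bar H^\ell_{D=0})/\tau$ and the matrix $\hat M_\ell$ with columns $\bar H^\ell_{Y=y}$.

5. Return $\hat\theta=\tau w^\top\hat\beta$, where
$$\hat\beta\in\arg\min_{\|b\|\le2}\ \sum_{\ell=0}^{\bar L}\frac{\|\hat G_\ell-\hat M_\ell b\|^2}{\omega_\ell}.$$

**Unbiased powers of the score:** Equation (2) makes $H_\alpha(r)$ unbiased for $t(r)^\alpha$, before the truncation in Step 3. With one treatment,

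$$H_1=\mu(U_1-U_0),\qquad H_2=\mu^2\{(U_1-U_0)^2-(U_1+U_0)\}.$$

When $N\ll k$ these are very noisy in each cell. They are useful because the moment conditions average over cells.

**Risk guarantee:** Let $M_0$ have entries $k\sum_rf_{y'}(r)f_y(r)$. For $\ell\ge1$, let $M_\ell$ have entries $\sum_rt(r)^\alpha f_y(r)$ for $|\alpha|\le\ell$. In both cases $y$ indexes columns. Put $\kappa_\ell=\min_{\|b\|=1}\|M_\ell b\|$.

**Theorem 4.1.** *Let Assumption 1 hold with $n,m\ge2$. Suppose $kf_y(r)\le F$ for all $y$ and $r$, and $\|\beta_d\|\le2$ for all $d$. Then, for a constant $C$ depending only on $(K,J,F,\bar L,w)$,*

$$\mathbb E(\hat\theta-\theta)^2\le C\tau^2\Big(\frac1N+\frac1m\Big)\min_{0\le\ell\le\bar L}\frac{\omega_\ell}{\kappa_\ell^2}.$$

*Proof.* See Appendix A.2. □

Theorem 4.1 requires neither types nor a uniform control distribution. The estimator adapts to the best degree up to $\bar L$.

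## A Proofs of Main Results

### A.1 Proof of the Lower Bound in Theorem 3.1

We first show that sampling types without replacement preserves polynomial degree.

**Lemma A.1.** *Let $\sigma$ be a uniform permutation of $[S]$, and let $z\perp\Pi_\ell$. For any $r,r_1,\dots,r_\ell\in[S]$, not necessarily distinct, and any $d_1,\dots,d_\ell\in[J]$,*

$$\mathbb E\Big[z_{\sigma(r)}\prod_{i=1}^\ell t_{\sigma(r_i),d_i}\Big]=0 .$$

*Proof.* We claim that, for polynomials $\varphi_1,\dots,\varphi_j$, the sum

$$\sum_{s_1,\dots,s_j\text{ distinct},\ \ne s}\ \prod_{i=1}^j\varphi_i(t_{s_i})$$

is a polynomial in $t_s$ of degree at most $\sum_i\deg\varphi_i$. This is trivial for $j=0$. Summing over $s_j$ replaces the last factor by

$$\sum_{s'}\varphi_j(t_{s'})-\varphi_j(t_s)-\sum_{i<j}\varphi_j(t_{s_i}).$$

The first two terms multiply a sum with $j-1$ indices by a constant or by $\varphi_j(t_s)$. Each other term is a sum with $j-1$ indices, with $\varphi_i\varphi_j$ in place of $\varphi_i$. The claim follows by induction.

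Now group the factors with equal $r_i$ and condition on $\sigma(r)=s$. By the claim, the conditional mean of the product is $q_s$ for some $q\in\Pi_\ell$. The expectation is $\langle z,q\rangle/S=0$. □

**Step 1: A hidden direction.** By Definition 3 there is $\zeta\ne0$ such that $z=x\zeta$ is orthogonal to $\Pi_{L-1}$, or to $\Pi_{S-1}$ if $L=\infty$. In either case $z$ sums to zero. Since the columns of $x$ average to one, $\zeta$ also sums to zero.

We may assume $w^\top\zeta\ne0$. Otherwise, choose $u$ with $\mathbf 1^\top u=0$ and $w^\top u\ne0$, which is possible because $w$ is nonconstant. Let $A=I+\delta u\zeta^\top$, and replace $(x,p,V,\zeta)$ by $(xA^{-1},Ap,AV,A\zeta)$. Since $\mathbf 1^\top A=\mathbf 1^\top$, for small $\delta>0$ this is a template within $\eta/2$ of the original. It has the same scores and the same $z$, and $w^\top A\zeta=\delta\|\zeta\|^2w^\top u\ne0$.

**Step 2: Two paths.** Choose $\psi$ with $\psi^\top p=0$ and $\psi^\top v_1=1$.

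*Path I* sets

$$x_\varepsilon=x(I+\varepsilon\zeta\psi^\top)=x+\varepsilon z\psi^\top,\qquad V_\varepsilon=(I+\varepsilon\zeta\psi^\top)^{-1}V,$$

and leaves $p$ fixed. Then $x_\varepsilon p=\mathbf 1$ and $x_\varepsilon V_\varepsilon=xV$, so the law of the experiment does not change. The effect changes by $-\tau\varepsilon w^\top\zeta/(1+\varepsilon\psi^\top\zeta)$.

*Path II* replaces $v_1$ by $v_1+\varepsilon\zeta$ and leaves everything else fixed. The law of the labeled data does not change. The score $t_{s1}$ becomes $t_{s1}+\varepsilon z_s$, and the effect changes by $\tau\varepsilon w^\top\zeta$.

There is a constant $\varepsilon_0>0$ such that the following hold on both paths for $\varepsilon\in[0,\varepsilon_0]$. All models (1) belong to $\mathcal P_\eta(k,\tau)$. All $x_{sy}$ and $1+\tau t_{sd}$ are bounded above and away from zero. Finally, $|\theta_\varepsilon-\theta_0|\gtrsim\tau\varepsilon$.

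Partition the cells into $k/S$ blocks of size $S$. Assign types within each block by an independent uniform permutation. Let $P_\varepsilon$ be the resulting mixture law of the data and $I(\varepsilon)$ its Fisher information. We will show that, uniformly on $[0,\varepsilon_0]$,

$$I\lesssim m\min\{1,\ m/k+(N/k)^L\}\quad\text{on Path I}, \tag{3}$$

$$I\lesssim N\min\{1,\ (m+N)/k\}\quad\text{on Path II}. \tag{4}$$

For $L=\infty$, we prove (3) without the term $(N/k)^L$, using a prior modified in Step 5.

**Step 3: Reduction to one block.** Replace the $K+J+1$ sample sizes by independent Poisson variables with the same means. Their law does not depend on $\varepsilon$, and each is at least its integer mean with probability at least $1/2$. Discarding observations cannot increase information. Hence $I(\varepsilon)$ is at most $2^{K+J+1}$ times the information in the Poissonized data.

There the cell counts are sufficient, and the blocks are independent and identically distributed. So $I\lesssim k\,\iota$, where $\iota$ is the information in one block.

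Write $a=m/k$ and $\nu=N/k$. The control counts have a law free of $\varepsilon$ and of the permutation $\sigma$, so we drop them. Index the remaining samples by $j$. Given $\sigma$, the counts $U_{jr}$ are independent Poisson with means $\lambda_j\{1+h_j(\sigma(r))\}$, where

$$\lambda_j=a,\quad h_j(s)=x_{sy}-1\quad\text{for outcome }y;\qquad \lambda_j=n/k,\quad h_j(s)=\tau t_{sd}\quad\text{for arm }d.$$

Each $h_j$ sums to zero. Let dots denote derivatives in $\varepsilon$. Revealing $\sigma$ gives

$$\iota\le\sum_{j,s}\frac{\lambda_j\dot h_j(s)^2}{1+h_j(s)},$$

which is $O(a)$ on Path I and $O(\nu)$ on Path II. This proves (3) for finite $L$, and (4), whenever $a>1$ or $\nu>1$. Assume $a,\nu\le1$ until the last part of Step 5.

**Step 4: A second-moment bound.** Let $Q$ make the counts independent Poisson with means $\lambda_j$. The likelihood ratio given $\sigma$ is

$$\Lambda_\sigma=\prod_{j,r}\{1+h_j(\sigma(r))\}^{U_{jr}}.$$

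With $\bar\Lambda=\mathbb E_\sigma\Lambda_\sigma$, we have $\iota=\mathbb E_Q[(\partial_\varepsilon\bar\Lambda)^2/\bar\Lambda]$.

Fix the point $\varepsilon$ at which $\iota$ is evaluated. For outcome $y$, put $\gamma_j=1/\min_sx_{sy}$. For arm $d$, put

$$\gamma_j=\exp\Big\{-\frac1S\sum_s\log(1+\tau t_{sd})\Big\}=1+O(\tau^2),$$

where the estimate uses $\sum_st_{sd}=0$. Jensen's inequality gives

$$\bar\Lambda\ge\exp(\mathbb E_\sigma\log\Lambda_\sigma)\ge\prod_{j,r}\gamma_j^{-U_{jr}}.$$

For two points $\varepsilon',\varepsilon''$ on the path, the Poisson generating function gives

$$\mathbb E_Q\Big[\Lambda^{\varepsilon'}_\sigma\Lambda^{\varepsilon''}_{\sigma'}\prod_{j,r}\gamma_j^{U_{jr}}\Big]=\exp\Big\{S\sum_j\lambda_j(\gamma_j-1)+B(h^{\varepsilon'},h^{\varepsilon''})\Big\},$$

where

$$B(h,\tilde h)=\sum_j\lambda_j\gamma_j\langle h_j\circ\sigma,\tilde h_j\circ\sigma'\rangle .$$

The first term in the exponent is $O(a+\nu)=O(1)$. Differentiate once in $\varepsilon'$ and once in $\varepsilon''$ at $\varepsilon$, holding $\gamma$ fixed. This is justified because Poisson variables have all exponential moments. Averaging over independent $\sigma,\sigma'$ yields

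$$\iota\lesssim\mathbb E_{\sigma,\sigma'}\Big[\big\{B(\dot h,\dot h)+B(\dot h,h)B(h,\dot h)\big\}e^{B(h,h)}\Big]. \tag{5}$$

Here $B(h,h)=O(a)+\nu W$, where

$$W=\sum_{d=1}^J\gamma_d\sum_r t_{\sigma(r),d}\,t_{\sigma'(r),d}$$

is bounded and $\gamma_d$ is the constant for arm $d$. Write $Z=\langle z\circ\sigma,z\circ\sigma'\rangle$.

**Step 5: Evaluating the bound.**

*Path I, finite $L$.* Here $\dot h_j=\psi_yz$ for outcome $y$, and $\dot h_j=0$ for the arms. So $B(\dot h,\dot h)$ is a bounded constant times $aZ$, and $B(\dot h,h)$ and $B(h,\dot h)$ are $O(a)$. Thus (5) gives

$$\iota\lesssim a^2+a\,|\mathbb E[Ze^{\nu W}]|.$$

For fixed $\sigma'$, the quantity $\mathbb E_\sigma[ZW^\ell]$ is a linear combination of the expectations in Lemma A.1. It therefore vanishes for $\ell\le L-1$. By Taylor's theorem, $\mathbb E[Ze^{\nu W}]=O(\nu^L)$. Hence $\iota\lesssim a(a+\nu^L)$, which proves (3).

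*Path II.* Here $\dot h_j=\tau z$ for arm 1, and $\dot h_j=0$ otherwise. So $B(\dot h,\dot h)=\gamma_1\nu Z$, and the two mixed terms are $O(\nu)$. Since $\mathbb EZ=0$ and $e^{B(h,h)}=1+O(a+\nu)$, (5) gives $\iota\lesssim\nu(a+\nu)$. This proves (4).

*Path I, $L=\infty$.* Now allow any $\nu$. Draw $\sigma$ uniformly from the permutations satisfying $t_{\sigma(r)}=t_r$ for all $r$. The law of all experimental counts is then free of $\sigma$ and $\varepsilon$, so we drop them. Steps 3 and 4 apply to the labeled counts alone, because the lower bound on their likelihood holds for every $\sigma$. They give $\iota\lesssim a$ always, and $\iota\lesssim a^2+a|\mathbb EZ|$ for $a\le1$.

Since $z$ is orthogonal to every function of $t_s$, it sums to zero on each level set of the score. Hence $\mathbb E[z\circ\sigma]=0$ and $\mathbb EZ=0$. So $I\lesssim m\min\{1,m/k\}$.

**Step 6: Conclusion.** Suppose $I\le\bar I$ along a path. Then

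$$\mathrm{TV}(P_\varepsilon,P_0)\le\|\sqrt{P_\varepsilon}-\sqrt{P_0}\|\le\tfrac12\varepsilon\sqrt{\bar I}.$$

Take $\varepsilon=\min\{\varepsilon_0,\bar I^{-1/2}\}$. The effect does not depend on the assignment. By Le Cam's two-point bound, every estimator has maximal risk at least

$$\tfrac14(\theta_\varepsilon-\theta_0)^2\{1-\mathrm{TV}(P_\varepsilon,P_0)\}\gtrsim\tau^2\min\{1,1/\bar I\}.$$

By (3), Path I has $1/\bar I\gtrsim(1+\Gamma)/m$, which proves the bound when $m\le N$. When $m>N$, (4) shows that Path II has $1/\bar I\gtrsim(1+k/m)/N\ge(1+\Gamma)/N$, which proves it in that case. □

### A.2 Proofs of Theorem 4.1 and the Upper Bound in Theorem 3.1

Write $\beta=\beta_1$ and $e=1/N+1/m$. We first analyze the estimator with an unlimited supply of training units, so that Step 3 of Algorithm 1 never stops early. The actual estimator differs from this one with probability $O(e^{-cn})$, by a Chernoff bound. Its loss is always $O(\tau^2)$, so the difference contributes $O(\tau^2/N)$. This is absorbed in the stated bound, since $\omega_\ell\ge1$ and $\kappa_\ell\lesssim1$.

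Let $M(H)$ be the matrix with columns $\sum_rf_y(r)H(r)$. Matrix norms are Frobenius norms.

**Step 1: The representations.** We show that, for every $\ell$,

$$\mathbb E\,\frac1k\sum_r\|H^\ell(r)\|^2\lesssim\omega_\ell,\qquad \mathbb E\|M(H^\ell)-M_\ell\|^2\lesssim e\,\omega_\ell. \tag{6}$$

For $\ell=0$, each entry of $H^0(r)$ has second moment at most $F^2+Fk/\lfloor m/2\rfloor$. Each entry of $M(H^0)$ is an average of $\lfloor m/2\rfloor$ independent variables in $[0,F]$, with mean the corresponding entry of $M_0$. This gives (6).

For $\ell\ge1$, the counts $U_d(r)$ are independent Poisson with means $ng_d(r)/4$. Let $\Phi(\xi)$ be the right side of (2). The Poisson generating function gives

$$\mathbb E\,\Phi(\xi)=e^{\xi^\top t(r)},\qquad \mathbb E\,\Phi(\xi)\Phi(\xi')=e^{(\xi+\xi')^\top t(r)+\xi^\top\Omega\xi'},$$

where

$$\Omega=\frac{4k^2}{N}\big\{g_0(r)\mathbf 1\mathbf 1^\top+\mathrm{diag}(g_1(r),\dots,g_J(r))\big\}.$$

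The entries of $\Omega$ are at most $8Fk/N$, and $|t_d(r)|\le2\sqrt KF$. Comparing coefficients, we obtain for $|\alpha|\le\ell$

$$\mathbb EH_\alpha(r)=t(r)^\alpha,\qquad \mathrm{Var}\,H_\alpha(r)\lesssim\sum_{i=1}^{\ell}(k/N)^i\lesssim\min\{1,k/N\}\,\omega_\ell.$$

This proves the first part of (6). By independence across cells, each entry of $M(H^\ell)$ has variance $\sum_rf_y(r)^2\,\mathrm{Var}\,H_\alpha(r)\lesssim\omega_\ell/N$. This proves the second part.

**Step 2: The moments.** Condition on the training data. Assumption 1 gives $\mathbb E\hat G_\ell=M(H^\ell)\beta$ and $\mathbb E\hat M_\ell=M(H^\ell)$. One evaluation unit contributes total variance at most $(F/k)\sum_r\|H^\ell(r)\|^2$. Taking expectations and using (6),

$$\mathbb E\|\hat G_\ell-\hat M_\ell\beta\|^2\lesssim e\,\omega_\ell,\qquad \mathbb E\|\hat M_\ell-M_\ell\|^2\lesssim e\,\omega_\ell. \tag{7}$$

**Step 3: The estimator.** Since $\beta$ is feasible, the optimality of $\hat\beta$ and the triangle inequality give

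$$\sum_\ell\frac{\|\hat M_\ell(\hat\beta-\beta)\|^2}{\omega_\ell}\le4\sum_\ell\frac{\|\hat G_\ell-\hat M_\ell\beta\|^2}{\omega_\ell}.$$

By (7), the right side has expectation $O(e)$. Since $\|\hat\beta-\beta\|\le4$, for each $\ell$ we have

$$\kappa_\ell\|\hat\beta-\beta\|\le\|\hat M_\ell(\hat\beta-\beta)\|+4\|\hat M_\ell-M_\ell\|.$$

Hence $\kappa_\ell^2\,\mathbb E\|\hat\beta-\beta\|^2\lesssim e\,\omega_\ell$, which proves Theorem 4.1.

**Step 4: The neighborhood.** For $\eta\le1/2$, every model in $\mathcal P_\eta(k,\tau)$ has bounded $kf_y(r)$ and $\|\beta_d\|\le\sqrt2+\eta\le2$. Since $t_d(r)=\sum_y\beta_d(y)\,kf_y(r)$, each $M_\ell$ is within $O(\eta)$ of its value under (1).

Under (1), $M_0=x^\top x/S$ has rank $K$, and so does $M_L$ if $L<\infty$. Neither depends on $k$ or $\tau$. For small $\eta_0$, both $\kappa_0$ and, if $L<\infty$, $\kappa_L$ are therefore bounded away from zero on the neighborhood.

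Apply Theorem 4.1 with $\bar L=S-1$, which is at least $L$ whenever $L$ is finite. The relative risk is $O(e(1+\Gamma))$, and it is also always $O(1)$. If $n=1$ or $m=1$, then $\rho=1$ and $\hat\theta=0$ suffices. □

### A.3 Proof of Proposition 2.1

We may assume $m^2\le k$, and we condition on any randomization used in training. Draw the assignment $\pi$ by independent uniform permutations within blocks, as in Appendix A.1.

Let $T$ and $E$ be the training and evaluation labels, of sizes $m_T$ and $m_E$ per outcome value. Let $\Sigma\in\{-1,0,1\}$ be the sign of the numerator of $\tilde\theta$. Given $(\pi,T)$, the sign is independent of $E$. Write $q_\pi\in[0,1]$ for the conditional probability that it takes a given value.

Let $Q$ make all labeled cells independent and uniform, and let $\Lambda_\pi$ denote likelihood ratios against $Q$. The density of $(T,\Sigma,E)$ is $\mathbb E_\pi[q_\pi\Lambda_\pi(T)\Lambda_\pi(E)]$. Compare it with $\mathbb E_\pi[q_\pi\Lambda_\pi(T)]$, under which $E$ is uniform and independent of $(T,\Sigma)$.

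For an independent copy $\pi'$, put

$$\xi_y=\frac1k\sum_r(x_{\pi(r)y}-1)(x_{\pi'(r)y}-1),\qquad \chi=(1+\xi_1)(1+\xi_2),\qquad \xi=|\xi_1|+|\xi_2| .$$

By Cauchy–Schwarz, for each value of $\Sigma$ the squared $L^1$ distance between the two densities is at most

$$\mathbb E_Q\big(\mathbb E_\pi[q_\pi\Lambda_\pi(T)\{\Lambda_\pi(E)-1\}]\big)^2\le\mathbb E_{\pi,\pi'}\big[\chi^{m_T}|\chi^{m_E}-1|\big]\le\mathbb E\big[m\xi e^{2m\xi}\big].$$

Each $\xi_y$ is an average of $k/S$ independent, bounded, mean-zero terms. Hoeffding's lemma gives $\mathbb E\xi^2\lesssim1/k$ and, since $m^2\le k$, $\mathbb Ee^{4m\xi}\lesssim1$. The last expectation is therefore $O(m/\sqrt k)$, and the total variation distance is $O((m^2/k)^{1/4})$.

Under the comparison law, the denominator of $\tilde\theta$ is symmetric about zero given $(T,\Sigma)$. The ratio is then defined with the correct sign with probability at most $1/2$. The claim thus holds on average over $\pi$, and hence for some $\pi$. □

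### A.4 Proof of Proposition 3.1

Under (1), the rank of $M_\ell$ is at most $\dim\Pi_\ell$, so $L\ge L^*$. Suppose $L^*<\infty$. Let $\mathcal A$ be the affine space of matrices $x$ with column means one, $xp=\mathbf 1$, and the given value of $xV$. The templates form a nonempty relatively open subset of $\mathcal A$. It suffices to find one point of $\mathcal A$ where the polynomial $\det(M_{L^*}^\top M_{L^*})$ is nonzero.

The vectors $p,v_1,\dots,v_J$ are linearly independent. Extend them to a basis of $\mathbb R^K$ using vectors that sum to zero. Their images under the given template are $\mathbf 1$ and the $J$ score coordinates, which are independent elements of $\Pi_{L^*}$. Extend these to $K$ independent elements of $\Pi_{L^*}$, again using vectors that sum to zero.

Let $x^\circ$ map the first list to the second. The mean of $x^\circ b$ equals $\mathbf 1^\top b$ for each basis vector $b$, so $x^\circ\in\mathcal A$. The map $x^\circ$ is injective with range inside $\Pi_{L^*}$. Hence $x^\circ\zeta\perp\Pi_{L^*}$ forces $\zeta=0$, and the determinant is nonzero.

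Finally, we check that the cases in Section 3.3 occur. Let $S\ge K$ and $J\le K-1$. Take any $J$ linearly independent vectors in $\mathbb R^S$ that sum to zero, and extend them to $K-1$ such vectors, forming the columns of a matrix $G$. Let $O\in\mathbb R^{K\times(K-1)}$ have orthonormal columns $o_i$ that sum to zero. For small $\delta>0$, the choices

$$x=\mathbf 1\mathbf 1^\top+\delta GO^\top,\qquad p=\mathbf 1/K,\qquad v_d=\delta o_d$$

define a template whose score coordinates are $\delta^2$ times the chosen vectors. □
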